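# The unstable values of the state bound in semilinear elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the distributed control of a monotone semilinear elliptic equation with pointwise control bounds and the state constraint $|y|\le\delta$. Such a problem is known to be stable (calm) for almost every feasible $\delta$. We determine how large the set $\Sigma$ of unstable values above the feasibility threshold can be. We assume a Tikhonov term in the cost, uniformly separated control bounds in $H^1\cap L^\infty$, and symmetric Hölder continuous coefficients. Then $\Sigma$ is relatively closed, and it consists of the values for which some solution violates the linearized Slater condition. Each compact subset of $\Sigma$ is a null set whose gaps have summable square roots, so that $\mathcal H^{1/2}(\Sigma)=0$. Conversely, in dimensions two and three, every compact set with these properties has a translate contained in $\Sigma$ for some tracking problem with a smooth nonlinearity. Moreover, outside an $\mathcal H^{1/2}$-null set of feasible bounds, every $L^2$-local solution satisfies the linearized Slater condition, admits an exact penalization and belongs to $H^1$.

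**Keywords:** optimal control, pointwise state constraints, calmness, exact penalization, linearized Slater condition, Hausdorff measure.

## 1. Introduction

We consider control problems for semilinear elliptic equations in which the control has pointwise bounds and the state must satisfy $|y|\le\delta$ on a compact set. Much of their theory starts from a Slater condition, linearized at the solution. It is used to obtain multipliers (Casas, 1993), regularity and error estimates (Casas and Tröltzsch, 2010; Casas, Mateos and Vexler, 2014), and convergence of algorithms (Karl, Neitzel and Wachsmuth, 2018). For a nonlinear equation with bilateral state constraints, it is an assumption on the unknown solution.

An alternative is the calmness condition of Clarke (1976), called strong stability by Bonnans and Casas (1995). It is equivalent to exact penalization; see Burke (1991). Casas (2009) proved that it follows from the first and second order optimality conditions, and that it implies the $H^1$-regularity of strict local solutions. It also holds for almost every $\delta$, because the optimal value is a monotone function of $\delta$. This last argument cannot give more than a null set. It allows the unstable values to be dense or of dimension one, and it says nothing about the Slater condition.

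Here we find the exact restriction on the size of the set $\Sigma$ of unstable values above the feasibility threshold $\delta_0$. We assume that the cost contains a Tikhonov term, that the control bounds lie in $H^1\cap L^\infty$ and are uniformly separated, and that the operator has symmetric Hölder coefficients. We prove that $\Sigma$ is closed in $(\delta_0,\infty)$ and that every compact $E\subset\Sigma$ satisfies

$$|E|=0\qquad\text{and}\qquad\sum_j\sqrt{d_j}<\infty, \tag{1.1}$$

where the $d_j$ are the lengths of the bounded components of $\mathbb R\setminus E$. In particular, $\Sigma$ has zero Hausdorff measure of dimension $1/2$. For every other $\delta>\delta_0$, all solutions satisfy the linearized Slater condition. Nothing better than (1.1) is true: in dimensions two and three, every compact set satisfying (1.1) has a translate contained in $\Sigma$ for a suitable problem, which also fulfills the hypotheses of Casas (2009).

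This is a statement of Sard type, but the nonlinearity is only $C^1$ and there are infinitely many constraints. Sard's theorem can fail in infinite dimensions even for polynomial maps; see Lerario, Rizzi and Tiberio (2024). Our argument uses the cost instead. A control that violates the Slater condition must jump between the two bounds. Smoothing the jump raises the state bound by at most $t$ and lowers the cost by at least $c\sqrt t$. A bounded monotone function can drop in this way only on a small set.

Several ingredients have earlier sources. The final counting argument parallels that of Leray (1934) and Scheffer (1976) for the singular times of the Navier–Stokes equations. Gap sums go back to Besicovitch and Taylor (1954), and Bates and Norton (1996) used them to describe the critical values of functions of one variable. Smoothing by a resolvent is a device of Brezis and Stampacchia (1968). The link between abnormal multipliers and bang-bang controls is usually obtained by unique continuation; see Vexler (2026) for problems without state constraints. Here the adjoint state may vanish on open sets and may change sign on the contact set, so we use the monotonicity formula of Alt, Caffarelli and Friedman (1984) instead.

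Section 2 describes the problem and Section 3 the smoothing. The jump estimate is proved in Section 4 and the main theorems in Section 5. Section 6 contains the examples.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$. The state $y_u$ solves

$$Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. We write $\mathfrak a$ for the bilinear form of $A$ on $H^1(\Omega)$. The problem is

$$(\mathrm P_\delta)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L_0(x,y_u)\,dx+\frac\Lambda2\int_\Omega u^2\,dx\\[1mm] \alpha\le u\le\beta\ \text{ a.e. in }\Omega,\qquad |y_u|\le\delta\ \text{ on }K.\end{cases}$$

The following hypotheses are in force throughout the paper.

**(A1)** The matrix $(a_{ij})$ is symmetric, uniformly elliptic and Hölder continuous on $\bar\Omega$. The function $a_0$ is Carathéodory and $C^1$ in $y$, with $a_0(\cdot,0)\in L^p(\Omega)$ for some $p>n/2$. For each $M$ there is $C_M$ such that $0\le\partial_ya_0\le C_M$ when $|y|\le M$.

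**(A2)** $\alpha,\beta\in H^1(\Omega)\cap L^\infty(\Omega)$, and $\gamma:=\beta-\alpha$ is bounded below by a positive constant. The set $K\subset\bar\Omega$ is nonempty and compact.

**(A3)** $\Lambda>0$, and $L_0$ is Carathéodory with $L_0(\cdot,0)\in L^1(\Omega)$. For each $M$ there is $\psi_M\in L^1(\Omega)$ such that $|L_0(x,y)-L_0(x,y')|\le\psi_M(x)|y-y'|$ when $|y|,|y'|\le M$.

We denote the norm of $L^2(\Omega)$ by $\|\cdot\|$ and put

$$\mathcal U=\{u:\alpha\le u\le\beta\},\qquad F(u)=\|y_u\|_{C(K)},\qquad\mathcal U_\delta=\{u\in\mathcal U:F(u)\le\delta\}.$$

We recall some standard facts. With the weak topology of $L^2(\Omega)$, the set $\mathcal U$ is compact and metrizable, and $u\mapsto y_u$ is continuous into $C(\bar\Omega)$. The difference of two states satisfies

$$(A+b)(y_{u'}-y_u)=u'-u,\qquad b=\int_0^1\partial_ya_0\big(\cdot,y_u+\tau(y_{u'}-y_u)\big)\,d\tau, \tag{2.2}$$

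and these coefficients $b$ are nonnegative and uniformly bounded. Hence $J$ is Lipschitz on $\mathcal U$ for the $L^\infty$ norm. It is also weakly lower semicontinuous. Thus $(\mathrm P_\delta)$ has a solution for every $\delta\ge\delta_0:=\min_{\mathcal U}F$, and $V(\delta)=\inf(\mathrm P_\delta)$ is bounded and nonincreasing on $[\delta_0,\infty)$. Local solutions are always meant in the sense of $L^2(\Omega)$.

**Definition 1.** $(\mathrm P_\delta)$ is *strongly stable* if $V(\delta)-V(\delta+t)\le Ct$ for some $C$ and all small $t>0$. We denote by $\Sigma$ the set of all $\delta>\delta_0$ for which this fails.

Let $b_u=\partial_ya_0(\cdot,y_u)$, and let $z_{u,f}\in H^1_0(\Omega)$ solve $(A+b_u)z=f$.

**Definition 2.** A control $u\in\mathcal U_\delta$ satisfies the *linearized Slater condition* if $\|y_u+z_{u,u'-u}\|_{C(K)}<\delta$ for some $u'\in\mathcal U$. Otherwise $u$ is *singular at level $\delta$*.

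The next two lemmas are standard consequences of this definition.

**Lemma 1.** *Let $\delta>0$. A control $u\in\mathcal U_\delta$ is singular at level $\delta$ if and only if there is a measure $\mu\in M(K)$ with*

$$\|\mu\|_{M(K)}=1,\qquad\int_Ky_u\,d\mu=\delta,\qquad\int_\Omega\varphi\,(u'-u)\,dx\ge0\quad\forall u'\in\mathcal U, \tag{2.3}$$

*where $\varphi$ is defined by $\int_\Omega\varphi f\,dx=\int_Kz_{u,f}\,d\mu$ for all $f\in L^\infty(\Omega)$.*

*Proof.* The control is singular exactly when the convex set $\{y_u+z_{u,u'-u}:u'\in\mathcal U\}$ misses the open ball of radius $\delta$ in $C(K)$. By separation, this means that some $\mu$ of norm one is at least $\delta$ on that set. Since $\int y_u\,d\mu\le\delta$, this is equivalent to (2.3). ∎

It follows from (2.3) that $\mu^\pm$ is supported in $K_\pm=\{x\in K:y_u(x)=\pm\delta\}$. These are disjoint compact subsets of $\Omega$. Furthermore,

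$$u=\alpha\ \text{ a.e. on }\{\varphi>0\},\qquad u=\beta\ \text{ a.e. on }\{\varphi<0\}. \tag{2.4}$$

The function $\varphi$ is the solution of $(A+b_u)\varphi=\mu$ in the sense of Stampacchia (1965). Its norm in $W^{1,s}_0(\Omega)$, $s<n/(n-1)$, is bounded independently of $u$ and $\mu$. It is bounded away from the support of $\mu$, and its truncations belong to $H_0^1(\Omega)$. In $\Omega\setminus K_-$, the function $\min\{\varphi,1\}$ is a locally bounded weak supersolution of $A+b_u$. The same holds for $\min\{-\varphi,1\}$ in $\Omega\setminus K_+$.

**Lemma 2.** *Let $\bar u\in\mathcal U_\delta$ satisfy the linearized Slater condition. There are $C,\varepsilon>0$ and a weakly open neighborhood $\mathcal N$ of $\bar u$ in $\mathcal U$ with the following property. For all $u\in\mathcal N$ and $\delta'\ge\delta-\varepsilon$, there is $u'\in\mathcal U_{\delta'}$ such that*

$$\|u'-u\|_{L^\infty(\Omega)}+|J(u')-J(u)|\le C\,(F(u)-\delta')^+.$$

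*Proof.* Take $\hat u\in\mathcal U$ and $\eta>0$ with $\|y_{\bar u}+z_{\bar u,\hat u-\bar u}\|_{C(K)}\le\delta-3\eta$, and put $u^\tau=u+\tau(\hat u-u)$. By (2.2), $y_{u^\tau}=y_u+\tau z$ with $(A+b)z=\hat u-u$. As $u\rightharpoonup\bar u$ and $\tau\to0$, we have $b\to b_{\bar u}$ boundedly a.e., so $z\to z_{\bar u,\hat u-\bar u}$ uniformly. Hence there are $\mathcal N$ and $\tau_0\in(0,1]$ such that

$$F(u^\tau)\le(1-\tau)F(u)+\tau(\delta-2\eta)\qquad\forall u\in\mathcal N,\ \tau\in[0,\tau_0].$$

Set $\varepsilon=\eta\tau_0/2$, and shrink $\mathcal N$ so that $F\le\delta+\varepsilon$ on it. If $F(u)\le\delta'$, take $u'=u$. Otherwise take $u'=u^\tau$ with $\tau=(F(u)-\delta')/\eta\le\tau_0$. Then $F(u')\le F(u)-\tau\eta=\delta'$. ∎

## 3. Smoothing of the controls

To $u\in\mathcal U$ we associate the normalized control $v=(u-\alpha)/\gamma$, which takes values in $[0,1]$. For $t>0$, let $v_t\in H^1(\Omega)$ solve the Neumann problem

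$$\int_\Omega\gamma\,(v_t-v)\,\xi\,dx+t\,\mathfrak a(v_t,\xi)=0\qquad\forall\xi\in H^1(\Omega), \tag{3.1}$$

and set $u_t=\alpha+\gamma v_t$.

**Proposition 1.** *We have $u_t\in\mathcal U$, and $u_t\to u$ in $L^2(\Omega)$ as $t\to0$. With constants $c,C>0$ independent of $u$ and $t$,*

$$F(u_t)\le F(u)+t,\qquad J(u_t)\le J(u)-c\big(\|v-v_t\|^2+t\|\nabla v_t\|^2\big)+Ct. \tag{3.2}$$

*Proof.* Testing (3.1) with $v_t^-$ and $(v_t-1)^+$ gives $0\le v_t\le1$. The function $v_t$ minimizes $\int\gamma(\eta-v)^2dx+t\,\mathfrak a(\eta,\eta)$ over $\eta\in H^1(\Omega)$. Thus $v_t\to v$ by the density of $H^1(\Omega)$ in $L^2(\Omega)$.

Let $w=y_{u_t}-y_u+tv_t$. By (2.2) and (3.1), $(A+b)w=t\,b\,v_t$ in $\Omega$, and $0\le w\le t$ on $\Gamma$. The maximum principle yields $0\le w\le t$ in $\Omega$. Therefore $|y_{u_t}-y_u|\le t$. This proves the first inequality, and shows that the integral of $L_0$ changes by at most $Ct$.

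Next we test (3.1) with $u_t\in H^1(\Omega)$ and find

$$\|u_t\|^2-\|u\|^2=2\int_\Omega u_t(u_t-u)\,dx-\|u_t-u\|^2=-2t\,\mathfrak a(v_t,u_t)-\|\gamma(v_t-v)\|^2 .$$

Since $\nabla u_t=\gamma\nabla v_t+(1-v_t)\nabla\alpha+v_t\nabla\beta$, Young's inequality gives $\mathfrak a(v_t,u_t)\ge c\|\nabla v_t\|^2-C$. The second inequality follows. ∎

## 4. Singular controls

For a function with a jump across a hypersurface, the gain in (3.2) is of order $\sqrt t$. We now prove this lower bound for all singular controls above the threshold, whether or not they are optimal.

**Theorem 1.** *Assume (A1) and (A2). For each $\delta^*>\delta_0$ there are $c,t_1>0$ such that, if $u$ is singular at a level $\delta\ge\delta^*$, its normalized control satisfies*

$$\|v-\eta\|^2+t\|\nabla\eta\|^2\ge c\sqrt t\qquad\forall\eta\in H^1(\Omega),\ \ 0<t\le t_1. \tag{4.1}$$

We write $(w)_B$ for the mean of $w$ over $B$. For $A+b$, with $b\ge0$ bounded, we use the De Giorgi–Nash–Moser estimates; see Gilbarg and Trudinger (1983, Chapter 8).

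- *Local boundedness.* A nonnegative subsolution satisfies $\sup_{B_r}w\le C(w)_{B_{r'}}$ for $r'>r$, where $C$ depends on $r'/r$.
- *Weak Harnack inequality.* A nonnegative supersolution in $B_{4r}$ satisfies $(w)_{B_{3r}}\le C\inf_{B_{2r}}w$.

Supersolutions are identified with their lower semicontinuous representatives, given by the essential lower limit. The Hölder continuity of the $a_{ij}$ is needed for the following result.

**Two-phase estimate.** *Let $w_1,w_2$ be continuous $H^1$ functions in $B_R(x)\subset\Omega$, with $0\le w_i\le M$, $Aw_i\le1$ and $w_1w_2=0$. Then*

$$(|\nabla w_1|^2)_{B_r(x)}\,(|\nabla w_2|^2)_{B_r(x)}\le C\qquad\text{for }0<r\le r_0, \tag{4.2}$$

*where $C$ and $r_0$ depend only on $A$, $R$ and $M$.*

After an affine change of variables, this is contained in the elliptic almost monotonicity formula of Matevosyan and Petrosyan (2011). For the Laplacian it is due to Caffarelli, Jerison and Kenig (2002).

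The first step is to show that the adjoint state changes sign in a region where it is a supersolution.

**Lemma 3.** *Let $u$ be singular at a level $\delta>\delta_0$, and let $\varphi$ be as in Lemma 1. There is a ball $B_R$ with $\bar B_{5R}\subset\Omega\setminus K_-$ in which both $\{\varphi>0\}$ and $\{\varphi<0\}$ have positive measure.*

*Proof.* Suppose first that $\varphi^+\ne0$. If $\varphi\le0$ held near $K_+$, then $\varphi^+$ would be a bounded subsolution in all of $\Omega$ belonging to $H_0^1(\Omega)$, and hence zero. So there is a component $W$ of $\Omega\setminus K_-$ that meets $K_+$ and in which $\varphi^+\neq0$.

Assume that $\varphi\ge0$ in $W$. Then $\varphi>0$ in $W$ by the weak Harnack inequality, and $u=\alpha$ in $W$ by (2.4). Choose $u'\in\mathcal U_{\delta_0}$ and let $w=y_{u'}-y_u$. By (2.2), $(A+b)w\ge0$ in $W$. Also, $w$ is continuous, and it is nonnegative on $\partial W\subset\Gamma\cup K_-$. Hence $w\ge0$ in $W$. This contradicts $w\le\delta_0-\delta<0$ on $K_+$. Thus $\varphi$ takes both signs in $W$.

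If $\varphi^-\ne0$, the same argument with the signs reversed shows that $\varphi^+\ne0$. Since $\varphi\ne0$, the first case always applies.

Finally, take a point of $W$ on the boundary of the open set $\{\varphi>0\}\cap W$. By the weak Harnack inequality, $\varphi$ is not nonnegative in any ball around this point. Every sufficiently small such ball has the required property. ∎

The set $\{\varphi=0\}$ may have positive measure, and (2.4) gives no information there. The next lemma shows that the two phases nevertheless meet in about $r^{1-n}$ balls of radius $r$, at every small scale $r$.

**Lemma 4.** *Fix $M\ge1$, a ball $B_R$ with $\bar B_{4R}\subset\Omega$, and a ball $B_{2\rho}(x_1)\subset B_R$. There are $c,r_1>0$ with the following property. Let $0\le b\le M$, and let $\varphi\in H^1(B_{4R})$ be a supersolution of $A+b$ such that*

$$|\varphi|\le M,\qquad\varphi\ge1/M\ \text{ in }B_{2\rho}(x_1),\qquad|\{\varphi<0\}\cap B_R|\ge1/M .$$

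*If $v=0$ a.e. on $\{\varphi>0\}$ and $v=1$ a.e. on $\{\varphi<0\}$, then*

$$\int_{B_{4R}}\big[(v-\eta)^2+r^2|\nabla\eta|^2\big]\,dx\ge c\,r\qquad\forall\eta\in H^1(B_{4R}),\ \ 0<r\le r_1 .$$

*Proof.* Put $P=\{\varphi>0\}$, $N=\{\varphi<0\}$ and $B'=B_\rho(x_1)$. Let $r<\min\{\rho,R\}/20$. Choose a smooth open set $D$ with

$$\{x\in\bar B_{2R}:\operatorname{dist}(x,B_{4R}\setminus P)\ge r\}\subset D,\qquad\bar D\subset P\cap B_{3R}.$$

The constants below do not depend on $r$, $D$, $b$ or $\varphi$. We proceed in four steps.

*Step 1. A measure on $\partial D$.* Let $h\in H_0^1(D)$ solve $(A+b)h=1_{B'}$, and extend it by zero. It is continuous and $0\le h\le C$. Since $\varphi\ge1/M$ in $B'$, comparison in $D$ gives $h\le C\varphi^+$. Moreover,

$$\omega:=1_{B'}-(A+b)h$$

is a nonnegative measure supported on $\partial D$. We claim that

$$\omega(B_{2R})\ge c. \tag{4.3}$$

Let $h_1\in H_0^1(B_{2R})$ solve $(A+b)h_1=\omega$. Then $h_1\ge0$ and $\int h_1\,dx\le C\omega(B_{2R})$. The function $h+h_1\ge0$ satisfies $(A+b)(h+h_1)=1_{B'}$ in $B_{2R}$. It therefore dominates the solution in $H_0^1(B_{2R})$ of $(A+M)h_2=1_{B'}$, and so $h+h_1\ge c$ in $B_R$. Since $h=0$ on $N$, integration over $N\cap B_R$ proves (4.3).

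The measures $\nu=\omega+bh$ and $\kappa=-A\varphi^-$ are nonnegative, and Caccioppoli's inequality gives

$$(\nu+\kappa)(B_{3R})\le C. \tag{4.4}$$

Now fix $x\in\partial D\cap\bar B_{2R}$. Until Step 4, balls with radii proportional to $r$ are centered at $x$. The ball $B_{16r}$ lies in $B_{3R}\setminus B'$, so $-Ah=\nu$ there. The ball $B_r$ contains a point where $\varphi\le0$. We apply local boundedness to $h$ and the weak Harnack inequality to $\varphi+\sup_{B_{4r}}\varphi^-$. Together with Caccioppoli's inequality, this gives

$$\omega(B_r)\le Cr^{n-2}\sup_{B_{2r}}h,\qquad\sup_{B_{2r}}h\le C(\varphi^+)_{B_{3r}}\le C\sup_{B_{4r}}\varphi^-. \tag{4.5}$$

Given $\varepsilon\in(0,1/2)$, we call $x$ *mixed* if both $D\cap B_{8r}$ and $N\cap B_{8r}$ have measure greater than $\varepsilon|B_{8r}|$.

*Step 2. Points that are not mixed.* Let $w$ be $h$ or $\varphi^-$, and suppose that $|\{w>0\}\cap B_{8r}|\le\varepsilon|B_{8r}|$. Let $\tilde w\ge w$ solve $A\tilde w=0$ in $B_{16r}$ with the boundary values of $w$. Then

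$$\int_{B_{16r}}(\tilde w-w)\,dx\le Cr^2(\nu+\kappa)(B_{16r}).$$

Since $w$ vanishes on at least half of $B_{8r}$, Harnack's inequality yields

$$\sup_{B_{8r}}w\le C\inf_{B_{8r}}\tilde w\le Cr^{2-n}(\nu+\kappa)(B_{16r}).$$

Local boundedness gives $\sup_{B_{4r}}w\le C\varepsilon\sup_{B_{8r}}w$. For either choice of $w$, (4.5) now implies

$$\omega(B_r)\le C\varepsilon\,(\nu+\kappa)(B_{16r}), \tag{4.6}$$

with $C$ independent of $\varepsilon$.

*Step 3. Mixed points.* Let $h^*$ solve $Ah^*=0$ in $B_{4R}\setminus\bar D$, with $h^*=0$ on $\bar D$ and $h^*=M$ on $\partial B_{4R}$. It is a continuous subsolution in $B_{4R}$, with $\varphi^-\le h^*\le M$ and $hh^*=0$. Thus (4.2) applies to $h$ and $h^*$ when $r$ is small.

At a mixed point, each of these two functions vanishes on a fraction $\varepsilon$ of $B_{8r}$. Poincaré's inequality and (4.2) give

$$(h^2)_{B_{8r}}\,((h^*)^2)_{B_{8r}}\le C_\varepsilon r^4 .$$

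By (4.5) and local boundedness,

$$\Big(\sup_{B_{2r}}h\Big)^2\le C\sup_{B_{4r}}h\ \sup_{B_{4r}}h^*\le C_\varepsilon r^2 .$$

Using (4.5) once more, we obtain

$$\omega(B_r)\le C_\varepsilon r^{n-1}. \tag{4.7}$$

*Step 4. Counting.* Take a maximal $r$-separated subset $\{x_i\}$ of $\partial D\cap\bar B_{2R}$. The balls $B_r(x_i)$ cover this set, and the balls $B_{16r}(x_i)$ have bounded overlap. By (4.4) and (4.6), the points that are not mixed contribute at most $C\varepsilon$ to $\sum_i\omega(B_r(x_i))$. Fix $\varepsilon$ so that this is less than half the constant in (4.3). By (4.7), at least $cr^{1-n}$ of the $x_i$ are then mixed.

For a mixed point put $B=B_{8r}(x_i)$. The number $(\eta)_B$ is at distance at least $1/2$ from either $0$ or $1$. Hence

$$\frac\varepsilon4|B|\le\int_B\big(v-(\eta)_B\big)^2dx\le C\int_B\big[(v-\eta)^2+r^2|\nabla\eta|^2\big]dx .$$

Summing over the mixed points completes the proof. ∎

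*Proof of Theorem 1.* If the theorem is false, there are controls $u_k$, singular at levels $\delta_k\ge\delta^*$, which violate (4.1) with $c=1/k$ and some $t\le1/k$. Let $\mu_k$ and $\varphi_k$ be given by Lemma 1. Along a subsequence,

$$u_k\rightharpoonup u,\qquad\delta_k=F(u_k)\to\delta=F(u),\qquad\mu_k\overset{*}{\rightharpoonup}\mu,\qquad\varphi_k\to\varphi\ \text{ in }L^1(\Omega).$$

The states and the functions $z_{u_k,f}$ converge uniformly. Thus $\varphi$ is associated with $(u,\mu)$, and the last two conditions of (2.3) pass to the limit. The identity $\int y_u\,d\mu=\delta$ forces $\|\mu\|_{M(K)}=1$. Hence $u$ is singular at level $\delta>\delta_0$.

Let $B_R$ be given by Lemma 3. For large $k$, the support of $\mu_k^-$ misses $\bar B_{5R}$, so $\tilde\varphi_k=\min\{\varphi_k,1\}$ is a supersolution there. Local boundedness, applied to $\varphi_k^-$, bounds $\tilde\varphi_k$ uniformly in $B_{4R}$. The convergence in $L^1$ bounds $|\{\varphi_k<0\}\cap B_R|$ from below.

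Choose $B_{8\rho}(x_1)\subset\{\varphi>0\}\cap B_R$. Then $\varphi_k^-\to0$ in $L^1(B_{8\rho}(x_1))$, and hence uniformly in $B_{4\rho}(x_1)$. The weak Harnack inequality for $\tilde\varphi_k+\sup_{B_{4\rho}(x_1)}\varphi_k^-$ gives $\tilde\varphi_k\ge c>0$ in $B_{2\rho}(x_1)$ for large $k$.

Lemma 4 therefore applies to all these $\tilde\varphi_k$ with the same $M$. In view of (2.4), its conclusion with $r=\sqrt t$ contradicts the choice of $u_k$. ∎

Taking $\eta=v_t$ in (4.1) and using Proposition 1, we get the estimate on which the next section rests.

**Corollary 1.** *Assume (A1)–(A3). For each $\delta^*>\delta_0$ there are $c,t_1>0$ such that every control $u$ that is singular at a level $\delta\ge\delta^*$ satisfies*

$$u_t\in\mathcal U_{\delta+t}\qquad\text{and}\qquad J(u_t)\le J(u)-c\sqrt t\qquad\text{for }0<t\le t_1. \tag{4.8}$$

## 5. The set of unstable problems

We begin with a single local solution. By Propositions 2 and 3 of Casas (2009), condition 2 below amounts to strong stability of the problem restricted to a small $L^2$-ball around $\bar u$. The $H^1$-regularity was derived from condition 1 by Casas and Tröltzsch (2010), and from condition 2, for strict local solutions, by Casas (2009). Theorem 1 supplies the converse.

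**Theorem 2.** *Assume (A1)–(A3). Let $\delta>\delta_0$ and let $\bar u$ be a local solution of $(\mathrm P_\delta)$. The following statements are equivalent.*

1. *$\bar u$ satisfies the linearized Slater condition.*
2. *For some $\rho>0$, $\bar u$ is a local minimum of $J+\rho(F-\delta)^+$ on $\mathcal U$.*
3. *$\bar u\in H^1(\Omega)$.*

*Proof.* Assume 1, and let $u\in\mathcal U$ be close to $\bar u$. Lemma 2, with $\delta'=\delta$, provides a feasible $u'$ that is also close to $\bar u$. Thus $J(\bar u)\le J(u')\le J(u)+C(F(u)-\delta)^+$, which is 2.

Assume 2, and let $v$ be the normalized control of $\bar u$. For small $t$ we have $J(\bar u)\le J(\bar u_t)+\rho t$. By (3.2), $\|\nabla v_t\|^2\le C(1+\rho)$. Letting $t\to0$ gives $v\in H^1(\Omega)$, and hence 3.

Assume 3. Then $v\in H^1(\Omega)$ by (A2), and (4.1) fails for $\eta=v$ and small $t$. So $\bar u$ is not singular. ∎

We shall use the following elementary fact.

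**Lemma 5.** *Let $E\subset\mathbb R$ be bounded, and let $\phi:E\to\mathbb R$ be bounded and nonincreasing. Suppose that, for some $c,t_1>0$,*

$$\phi(\delta)-\phi(\delta')\ge c\sqrt{\delta'-\delta}\qquad\text{whenever }\delta,\delta'\in E,\ \ 0<\delta'-\delta\le t_1 .$$

*Then $\bar E$ satisfies (1.1), and $\mathcal H^{1/2}(\bar E)=0$.*

*Proof.* For every finite increasing sequence $(e_i)$ in $E$,

$$\sum_i\sqrt{e_{i+1}-e_i}\le c^{-1}\operatorname{osc}\phi+t_1^{-1/2}\operatorname{diam}E .$$

By approximation, the same bound holds for sequences in $\bar E$. Taking endpoints of gaps gives $\sum_j\sqrt{d_j}<\infty$. Taking points that divide $\bar E$ into $m$ parts of equal measure shows that $\sqrt{m|\bar E|}$ is bounded in $m$. Hence $|\bar E|=0$.

Now remove the first $m$ gaps from the convex hull of $\bar E$. The remaining intervals cover $\bar E$, and the length of each is the sum of the lengths of the gaps inside it. The square roots of their lengths therefore add up to at most $\sum_{j>m}\sqrt{d_j}$, which tends to zero. ∎

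Our main result is the following.

**Theorem 3.** *Assume (A1)–(A3).*

1. *A number $\delta>\delta_0$ belongs to $\Sigma$ if and only if some solution of $(\mathrm P_\delta)$ violates the linearized Slater condition. In that case $V(\delta)-V(\delta+t)\ge c\sqrt t$ for some $c>0$ and all small $t>0$.*
2. *$\Sigma$ is bounded and closed in $(\delta_0,\infty)$, and $V$ is locally Lipschitz in $(\delta_0,\infty)\setminus\Sigma$.*
3. *Every compact subset of $\Sigma$ satisfies (1.1), and $\mathcal H^{1/2}(\Sigma)=0$.*

*Proof.* If a solution of $(\mathrm P_\delta)$ is singular and $\delta\ge\delta^*>\delta_0$, then Corollary 1 gives

$$V(\delta)-V(\delta+t)\ge c\sqrt t\qquad\text{for }0<t\le t_1, \tag{5.1}$$

with $c$ and $t_1$ independent of $\delta\ge\delta^*$. In particular, $\delta\in\Sigma$.

Suppose now that $\delta>\delta_0$ and that no solution of $(\mathrm P_\delta)$ is singular. Lemma 2, applied to one solution, shows that $\limsup_{\delta'\to\delta}V(\delta')\le V(\delta)$. Consequently, weak limits of solutions of $(\mathrm P_{\delta'})$ as $\delta'\to\delta$ are solutions of $(\mathrm P_\delta)$.

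The solution set of $(\mathrm P_\delta)$ is weakly compact, so finitely many of the neighborhoods from Lemma 2 cover it. Their union contains all solutions of $(\mathrm P_{\delta''})$ when $\delta''$ is near $\delta$. Applying the lemma to these solutions, we get

$$0\le V(\delta')-V(\delta'')\le C(\delta''-\delta')\qquad\text{for all }\delta'<\delta''\text{ near }\delta .$$

Thus a whole neighborhood of $\delta$ is disjoint from $\Sigma$. Since $V$ is constant for $\delta\ge\max_{\mathcal U}F$, statements 1 and 2 follow.

By (5.1), Lemma 5 applies with $\phi=V$ to every compact subset of $\Sigma$. As $\Sigma$ is a countable union of such sets, statement 3 holds. ∎

The bound on the Hausdorff measure also holds for all local solutions at once. They need not be isolated or satisfy a second order condition.

**Theorem 4.** *Assume (A1)–(A3). There is a set $\Sigma_{\rm loc}$ with $\mathcal H^{1/2}(\Sigma_{\rm loc})=0$ such that, for every $\delta\in(\delta_0,\infty)\setminus\Sigma_{\rm loc}$, every local solution of $(\mathrm P_\delta)$ has the three properties of Theorem 2.*

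*Proof.* Let $\Sigma_{\rm loc}$ be the set of $\delta>\delta_0$ for which there is a singular local solution. It is bounded, because a singular control has $F(u)=\delta$. Fix $\delta^*>\delta_0$ and take $c,t_1$ from Corollary 1. Let $\{O_j\}$ be a countable base of the topology of $L^2(\Omega)$, and put

$$V_j(\delta)=\inf\{J(u):u\in\mathcal U_\delta\cap O_j\}.$$

Each $V_j$ is nonincreasing, and its finite values are bounded.

Let $\bar u$ be a singular local solution at a level $\delta\ge\delta^*$. There is $j$ with $\bar u\in O_j$ and $J(\bar u)=V_j(\delta)$. There is also an integer $m\ge1/t_1$ such that $\bar u_t\in O_j$ for $t\le1/m$. By (4.8),

$$V_j(\delta)<\infty\qquad\text{and}\qquad V_j(\delta)-V_j(\delta+t)\ge c\sqrt t\quad\text{for }0<t\le1/m .$$

For fixed $j$ and $m$, the points of $\Sigma_{\rm loc}$ with this property form an $\mathcal H^{1/2}$-null set by Lemma 5. We conclude by taking the union over $j$, $m$ and a sequence $\delta^*\downarrow\delta_0$. ∎

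## 6. Problems with prescribed unstable values

We finally show that statement 3 of Theorem 3 is optimal.

**Theorem 5.** *Let $n\in\{2,3\}$ and $\Lambda>0$, and let $E\subset\mathbb R$ be a nonempty compact set satisfying (1.1). There is a problem satisfying (A1)–(A3) whose set $\Sigma$ contains a translate of $E$. In this problem $\Omega$ is the unit ball, $K=\bar\Omega$, $A=-\Delta$, $\beta=-\alpha$ is constant, and*

$$a_0(x,y)=a_1(x,y)+f(x),\qquad L_0(x,y)=\tfrac12\big(y-y_d(x)\big)^2,$$

*with $a_1\in C^\infty(\bar\Omega\times\mathbb R)$, $f\in L^\infty(\Omega)$ and $y_d\in C^\infty(\bar\Omega)$.*

*Proof.* We first construct a curve of bang-bang controls with explicit adjoint states. We then choose the data so that certain controls on this curve are both optimal and singular. Until the last step we work with $\beta=-\alpha=1$.

Let $G(x,q)$ be the Green function of the unit ball, let $S=(-\Delta)^{-1}$ be the corresponding operator, and let $e_1$ be the first coordinate vector.

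*Step 1. The initial configuration.* Let $x_+=0$ and $x_-\in\Omega\setminus\{0\}$, and put

$$G_\pm=G(\cdot,x_\pm),\qquad H_\pm=\partial_{q_1}G(\cdot,x_\pm).$$

The quotient $G_+/G_-$ is bounded away from $x_+$. It tends to infinity at $x_+$ and has negative radial derivative near that point. Hence, for large $\lambda_0$, the zero set in $\Omega$ of $\varphi^0=G_+-\lambda_0G_-$ is a smooth star-shaped hypersurface $Z_0$ around $x_+$, on which $\nabla\varphi^0\ne0$. The function $\varphi^0$ is positive inside $Z_0$, negative outside, and has nonzero normal derivative on $\Gamma$. Set

$$\langle\phi_1,\phi_2\rangle=\int_{Z_0}\frac{2\phi_1\phi_2}{|\nabla\varphi^0|}\,d\mathcal H^{n-1}.$$

On $Z_0$, the functions $G_+$ and $G_-$ are proportional. Let $h_\pm$ be the component of $H_\pm$ orthogonal to them. Then $h_\pm\ne0$. Otherwise some $H_\pm-cG_\pm$ would vanish on $Z_0$, hence on the side of $Z_0$ not containing $x_\pm$, and hence in $\Omega\setminus\{x_\pm\}$ by analyticity. The singularities at $x_\pm$ rule this out.

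The single layer potentials $q\mapsto\langle G(\cdot,q),h_\pm\rangle$ are continuous, harmonic off $Z_0$, zero on $\Gamma$, and not identically zero. So neither vanishes on an open subset of the inside of $Z_0$. We can therefore fix $x_*\ne x_+$ inside $Z_0$ such that $G_*=G(\cdot,x_*)$ satisfies

$$\langle G_*,h_\pm\rangle\ne0. \tag{6.1}$$

In particular, $G_*$ and $G_-$ are linearly independent on $Z_0$.

Given real numbers $\theta_\pm$, define

$$z^0(q)=\big\langle G(\cdot,q),\ k'G_*+\lambda'G_--\theta_+H_++\lambda_0\theta_-H_-\big\rangle,$$

where $k'$ and $\lambda'$ are determined by $z^0(x_*)=1$ and $z^0(x_-)=0$. The matrix of this system is the Gram matrix of $G_*$ and $G_-$, which is invertible. For $\theta_\pm=0$ we have $k'>0$, and $\partial_1z^0(x_\pm)=k'\langle G_*,h_\pm\rangle\ne0$ by (6.1). By continuity we can fix small $\theta_\pm$ such that

$$\pm\theta_\pm\,\partial_1z^0(x_\pm)>0. \tag{6.2}$$

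Put $\xi_\pm(s)=x_\pm+s\theta_\pm e_1$.

*Step 2. A curve of controls.* Fix a ball $B^*$ centered at $x_*$ whose closure lies inside $Z_0$ and misses $x_+$. Let $B_\varepsilon$ be a concentric ball of at most half the radius. Choose $\chi\in C_c^\infty(B_\varepsilon)$ nonnegative, radial about $x_*$, and of integral one. Write $\ell(y)=\int\chi y\,dx$. By the mean value property, $S\chi=G_*$ outside $B_\varepsilon$.

For $(s,k,\lambda)$ near $(0,0,\lambda_0)$, put

$$\varphi=G(\cdot,\xi_+(s))-\lambda G(\cdot,\xi_-(s))-kS\chi,\qquad b=k\chi/\varphi .$$

The zero set $Z$ of $\varphi$ is a regular hypersurface depending smoothly on the parameters. For $(k',\lambda')\in\mathbb R^2$, let $z\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve

$$(-\Delta+b)z=-\frac{2}{|\nabla\varphi|}\big(\partial_s\varphi+k'\partial_k\varphi+\lambda'\partial_\lambda\varphi\big)\,\mathcal H^{n-1}|_Z . \tag{6.3}$$

On $B^*$ and near $x_\pm$, the function $z$ is smooth jointly in $x$ and the parameters.

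The conditions $\ell(z)=1$ and $z(\xi_-(s))=0$ form a linear system for $(k',\lambda')$. At $(0,0,\lambda_0)$ it is the system of Step 1, and $z=z^0$. Near that point it therefore has a smooth solution $(k',\lambda')=X(s,k,\lambda)$. The number $C_1=1+|X(0,0,\lambda_0)|$ does not depend on $\varepsilon$.

For small $T>0$ we solve this differential equation on $[-2T,2T]$, with $k(0)=2C_1T$ and $\lambda(0)=\lambda_0$. Then $0\le k\le4C_1T$. Denote the resulting functions by $\varphi_s$, $b_s$, $z_s$, and put

$$u^s=-\operatorname{sign}\varphi_s,\qquad\hat y_s=\int_0^sz_t\,dt,\qquad\mu_s=\delta_{\xi_+(s)}-\lambda(s)\,\delta_{\xi_-(s)},$$

where $\delta_\xi$ is the Dirac measure at $\xi$. The right-hand side of (6.3) is the distributional derivative of $u^s$ with respect to $s$. Therefore

$$-\Delta\hat y_s+\int_0^sb_tz_t\,dt=u^s-u^0,\qquad(-\Delta+b_s)\varphi_s=\mu_s . \tag{6.4}$$

Since $\varphi_s=0$ on $Z$, equations (6.3) and (6.4) give $\int z_s\,d\mu_s=0$. Hence $z_s(\xi_+(s))=0$ as well. It follows that

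$$(\hat y_s-\hat y_t)(\xi_\pm(t))=\int_t^s\big[z_\tau(\xi_\pm(t))-z_\tau(\xi_\pm(\tau))\big]\,d\tau .$$

By (6.2), there is $c_0>0$ such that, for small $T$,

$$\pm(\hat y_s-\hat y_t)(\xi_\pm(t))\le-c_0(s-t)^2\qquad\forall s,t\in[-2T,2T]. \tag{6.5}$$

We shall choose first $\varepsilon$ small, and then $T$ small depending on $\varepsilon$. With this order of choices, the following estimates hold with constants independent of $\varepsilon$ and $T$:

$$|\{|\varphi_s|<t\}|\le Ct\ \ (t>0),\qquad c\le\varphi_s\le C\ \text{ in }B^*,\qquad\|u^s-u^{s'}\|_{L^1}\le C|s-s'|, \tag{6.6}$$

$$\tfrac12\le z_s\le2,\qquad0\le m_s\le CT,\qquad|\partial_sm_s|\le C\qquad\text{in }B_\varepsilon, \tag{6.7}$$

where $m_s=k(s)/\varphi_s$. Indeed, $\nabla\varphi^0$ does not vanish on $Z_0\cup\Gamma$, the function $z^0$ is independent of $\varepsilon$ with $z^0(x_*)=1$, and the terms depending on $\varepsilon$ carry a factor $k=O(T)$.

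*Step 3. The levels.* We add to $E$ one point below its minimum, which preserves (1.1). Let $L=\sum_j\sqrt{d_j}>0$. Send each $\delta\in E$ to the sum of $\sqrt{d_j}$ over the gaps to its left. The image is a compact null set $\mathcal C_0\subset[0,L]$ whose gaps have lengths $\sqrt{d_j}$. The function

$$g_0(s)=\min E+4\int_0^s\operatorname{dist}(t,\mathcal C_0)\,dt$$

is strictly increasing and of class $C^{1,1}$. It increases by $d_j$ across the $j$-th gap. Since $|E|=0$, it maps $\mathcal C_0$ onto $E$.

Put $\mathcal C=(T/2L)\,\mathcal C_0\subset[0,T/2]$ and

$$g(s)=d+Y^{-1}g_0(2Ls/T),$$

where $Y$ is so large that $|g''|\le c_0$. The constant $d$ will be fixed in Step 4. Since $g'=0$ on $\mathcal C$,

$$|g(t)-g(s)|\le\frac{c_0}2(t-s)^2\qquad\forall s\in\mathcal C,\ t\in\mathbb R. \tag{6.8}$$

*Step 4. The state equation.* For $\tau\in(0,T)$, let $\pi$ be a smooth function with $0\le\pi'\le1$, with $\pi(s)=s$ for $|s|\le T$, and with $\pi'(s)=0$ for $|s|\ge T+\tau$. By (6.7), the formula

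$$m(x,\hat y_s(x))=m_{\pi(s)}(x),\qquad x\in B_\varepsilon,\ |s|\le2T,$$

defines a smooth function. We extend it to all $y\in\mathbb R$ by keeping it constant in $y$ on either side. Then

$$0\le m\le CT,\qquad|\partial_ym|\le C,\qquad|m(x,y)-m_T(x)|\le C\tau\ \text{ for }y\ge\hat y_T(x). \tag{6.9}$$

Set $a_1(x,y)=\chi(x)\int_0^ym(x,t)\,dt$. This function is smooth and nondecreasing in $y$. For $|s|\le T$ it satisfies

$$a_1(\cdot,\hat y_s)=\int_0^sb_tz_t\,dt,\qquad\partial_ya_1(\cdot,\hat y_s)=b_s. \tag{6.10}$$

For small $T$, the tubes

$$\mathcal T_\pm=\{\xi_\pm(t)+x':|t|<2T,\ x'\perp e_1,\ |x'|<T\}$$

stay away from each other and from $B^*$, $Z$ and $\Gamma$. Define on them

$$\psi_\pm(x)=\pm\big(g(t)-Q|x'|^2\big)-\hat y_t(x),\qquad x=\xi_\pm(t)+x' .$$

If $Q$ is large and $s\in\mathcal C$, then (6.5) and (6.8) give

$$\pm(\psi_\pm+\hat y_s)(x)\le g(t)-Q|x'|^2-c_0(s-t)^2+C|s-t||x'|\le g(s).$$

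Fix $d$ so large that, for all $s\in\mathcal C$, the left-hand side is nonnegative on $\mathcal T_\pm$ and $|\hat y_s|<g(s)$ on $\bar\Omega$.

Take $\zeta_\pm\in C_c^\infty(\mathcal T_\pm)$ with values in $[0,1]$ and equal to one on $\xi_\pm([-T,T])$. Put

$$\psi=\zeta_+\psi_++\zeta_-\psi_-\in C^{1,1}(\bar\Omega),\qquad f=u^0+\Delta\psi\in L^\infty(\Omega).$$

Since $\psi=0$ on $B_\varepsilon$, (6.4) and (6.10) show that $y_s=\psi+\hat y_s$ is the state of $u^s$ for $|s|\le T$. By construction,

$$\ell(y_s)=s\ \text{ and }\ y_s(\xi_\pm(s))=\pm g(s)\ \text{ for }|s|\le T,\qquad F(u^s)=g(s)\ \text{ for }s\in\mathcal C. \tag{6.11}$$

Lemma 1, with $\mu=\mu_s/(1+\lambda(s))$, shows that $u^s$ is singular at level $g(s)$ for every $s\in\mathcal C$.

*Step 5. A lower bound for $F$.* Let $u\in\mathcal U$ and $|s|\le T$, and put

$$w=y_u-y_s,\qquad I=\int_\Omega\varphi_s(u-u^s)\,dx=\int_\Omega|\varphi_s|\,|u-u^s|\,dx .$$

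By (6.6), $\|u-u^s\|_{L^1}\le Ct+I/t$ for every $t>0$, and $\varphi_s\ge c$ in $B^*$. Consequently,

$$\|u-u^s\|_{L^1(\Omega)}+\|u-u^s\|_{L^2(B^*)}\le C\sqrt I. \tag{6.12}$$

Split $u-u^s$ into its parts inside and outside $B^*$. For the first part use $H^2\subset C^{0,1/2}$, which holds for $n\le3$. For the second use the smoothness of $G$ off the diagonal. This yields $\operatorname{osc}_{B_\varepsilon}S(u-u^s)\le C\sqrt{\varepsilon I}$.

By (6.9), for small $T$,

$$|w-S(u-u^s)|\le CT\|S\chi\|_{L^\infty}\sup_{B_\varepsilon}|w|\le\tfrac14\sup_{B_\varepsilon}|w| .$$

Since $\sup_{B_\varepsilon}|w|\le|\ell(w)|+\operatorname{osc}_{B_\varepsilon}w$, we obtain

$$\operatorname{osc}_{B_\varepsilon}w\le C\sqrt{\varepsilon I}+|\ell(w)|. \tag{6.13}$$

Let $\mathcal R=a_1(\cdot,y_u)-a_1(\cdot,y_s)-b_sw$. By (6.4) and (6.11),

$$(1+\lambda(s))\big(F(u)-g(s)\big)\ge\int w\,d\mu_s=I-\int_\Omega\varphi_s\mathcal R\,dx. \tag{6.14}$$

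Write $\sigma=\ell(y_u)$. If $|\sigma|\le T$, take $s=\sigma$. Then $\ell(w)=0$, and (6.9) and (6.13) give $|\mathcal R|\le C\chi w^2\le C\varepsilon I\chi$. These constants are independent of $\varepsilon$, $T$, $\tau$ and $\psi$. Thus, for small $\varepsilon$, (6.12) and (6.14) give

$$F(u)\ge g(\sigma)+c\,\|u-u^\sigma\|_{L^1}^2\qquad\text{if }|\sigma|\le T. \tag{6.15}$$

If $\sigma>T$, take $s=T$. Now $\ell(w)>0$, and (6.13) gives $w\ge-C\sqrt{\varepsilon I}$ in $B_\varepsilon$. Also $|w|\le S|u-u^T|\le C$. By (6.9), $|\mathcal R|\le C(\varepsilon I+\tau)\chi$. For small $\varepsilon$, (6.14) then yields $F(u)\ge g(T)-C\tau$. Having fixed $\varepsilon$, $T$ and $Y$, we choose $\tau$ so small that

$$F(u)>g(T/2)\qquad\text{if }\sigma>T. \tag{6.16}$$

*Step 6. Optimality.* Let $s\in\mathcal C$, $u\in\mathcal U_{g(s)}$ and $\sigma=\ell(y_u)$. We claim that

$$\sigma\le s\qquad\text{and}\qquad\|u-u^s\|_{L^1}\le C(s-\sigma), \tag{6.17}$$

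where $C$ may now depend on all the data chosen so far. The case $\sigma>T$ is excluded by (6.16). If $\sigma<-T$, the claim holds because $s-\sigma\ge T$. If $|\sigma|\le T$, then (6.15) and the strict monotonicity of $g$ give $\sigma\le s$. Moreover, (6.15) and (6.8) give $\|u-u^\sigma\|_{L^1}\le C(s-\sigma)$, and (6.17) follows from (6.6).

Take $y_d=M\chi$. Up to a constant,

$$J(u)=-M\ell(y_u)+\tfrac12\|y_u\|^2+\tfrac\Lambda2\|u\|^2 .$$

The last two terms are Lipschitz on $\mathcal U$ for the $L^1$ norm, independently of $M$. By (6.17),

$$J(u)-J(u^s)\ge(M-C)(s-\sigma)\ge0$$

when $M$ is large. So, for every $s\in\mathcal C$, the singular control $u^s$ solves $(\mathrm P_{g(s)})$.

The lowest of these levels comes from the point added in Step 3, and it is at least $\delta_0$. All the others exceed $\delta_0$, and they belong to $\Sigma$ by Theorem 3. Thus $d+Y^{-1}E\subset\Sigma$ for the original set $E$.

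Finally, multiply $u$, $y$, $y_d$ and $\delta$ by $Y$, and replace $a_0(x,y)$ by $Ya_0(x,y/Y)$. This multiplies $J$ by $Y^2$. The resulting problem has $\beta=-\alpha=Y$, and its set $\Sigma$ contains $Yd+E$. ∎

**Corollary 2.** *Let $n\in\{2,3\}$. A compact set $E\subset\mathbb R$ has a translate contained in the set $\Sigma$ of some problem satisfying (A1)–(A3) if and only if (1.1) holds. In particular, there are problems for which $\Sigma$ has Hausdorff dimension exactly $1/2$.*

*Proof.* The equivalence follows from Theorems 3 and 5. For the last assertion, take the symmetric Cantor set whose $k$-th generation consists of $2^k$ intervals of length $4^{-k}(k+1)^{-4}$. It has dimension $1/2$, and $\sum_j\sqrt{d_j}\le\sum_{k\ge0}(k+1)^{-2}<\infty$. ∎
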